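\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TVD}{\mathrm{TVD}}

\title{A counting proof of the weight-distribution bound for linear binary extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a counting proof of the bound of Meneghetti, Sala and Tomasi on the total variation distance from uniform of IID biased bits processed by a full-rank binary matrix. The proof is a union bound over the ways in which a linear system can be inconsistent. It needs neither the Fourier transform nor the formula for the bias of a sum of bits. The same argument covers independent bits with different biases, and shows that only the minimal codewords need to be counted.
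\end{abstract}

\section{Introduction}

An entropy extractor turns the imperfect output of a random number generator into a shorter string that is closer to uniform. For IID bits the procedure of von Neumann \cite{vN} removes the bias completely, but the length of its output is random. A fixed length is obtained with the following construction, which Lacharme \cite{Lac} analysed in terms of the minimum distance of a code.

\begin{defn}
A \textit{linear binary extractor} is a map $\bar X\mapsto\bar Y=G\bar X$, where $G$ is a $k\times n$ matrix of rank $k\geq1$ over $\F$. Its \textit{code} $\mathcal C$ is the row space of $G$.
\end{defn}

For IID input bits, Meneghetti, Sala and Tomasi \cite[Theorem 3]{MST} bounded the total variation distance of $\bar Y$ from uniform by means of the whole weight distribution of $\mathcal C$. They put $G$ in systematic form, expand each output probability over the $2^n$ binary words, and show that the words outside $\mathcal C$ contribute zero.

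Shorter proofs use the Walsh--Fourier transform. One was given later by the same authors \cite[Corollary 2]{TMS}. The simplest we know is that of Zhou and Bruck \cite[Lemma 2 and equation (8)]{ZB}, which predates \cite{MST} and already contains the inequality. It combines Fourier inversion with the piling-up lemma for the bias of a sum of independent bits.

We start instead from the fact that a biased bit is a mixture of a constant and a fair coin. This idea is not new. In wiretap coding it is used to replace a noisy channel by an erasure channel \cite{LLPS,LPSL}, on which secrecy depends on the rank of a random submatrix \cite{SSTBM}. Linear extraction from constants and fair coins goes back to \cite{CGHFRS}. Matthews \cite{Mat} and Pak and Vu \cite{PV} study random walks in a similar way, by waiting until the randomized generators span the space.

Our contribution is the proof of Theorem \ref{thm:main}, which obtains the bound of \cite{MST} from this mixture at full strength. Estimating the probability of a rank defect by a union bound would lose a factor of two. We count the outputs that cannot be reached, and this gives the right constant directly. Corollaries \ref{cor:minimal} and \ref{cor:entropy} are by-products of the proof.

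\section{The bound on the total variation distance}

Codewords are written as rows and all other vectors as columns. Since $G$ has rank $k$, each word of $\mathcal C$ equals $u^TG$ for exactly one $u\in\F^k$. We write $A_l$ for the number of words of Hamming weight $l$, and $d$ for the minimum distance. The input is $\bar X=(X_1,\ldots,X_n)^T$, and for a random bit $Z$ we put $\varepsilon_Z=|P(Z=1)-P(Z=0)|$.

\begin{defn}
Two distributions $P$ and $Q$ on $\F^k$ have \textit{total variation distance}
\[
\TVD(P,Q)=\frac12\sum_{\gamma\in\F^k}|P(\gamma)-Q(\gamma)|.
\]
If $P_Y$ is the distribution of $\bar Y$ and $U$ is the uniform one, we set $\delta_Y=2\,\TVD(P_Y,U)$.
\end{defn}

For comparison we first recall the Fourier argument. Nothing in our proofs depends on it.

\begin{thm}[Zhou--Bruck]\label{thm:ZB}
Every random vector $\bar Y$ in $\F^k$ satisfies $\delta_Y\leq\sum_{u\neq0}\varepsilon_{u^T\bar Y}$.
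\end{thm}

This is proved by writing $P_Y$ as the inverse of its Walsh transform, identifying the absolute value of the coefficient at $u$ with $\varepsilon_{u^T\bar Y}$, and applying the triangle inequality. The piling-up lemma then evaluates each term of the sum, which yields the next theorem. We prove that theorem directly.

\begin{thm}[{\cite[Theorem 3]{MST}}]\label{thm:main}
Let $G$ be a binary $k\times n$ matrix of rank $k$, let $X_1,\ldots,X_n$ be IID bits with $\varepsilon_{X_i}=\varepsilon\in[0,1]$, and let $\bar Y=G\bar X$. Then
\begin{equation}\label{eq:main}
\delta_Y\leq\sum_{l=d}^nA_l\,\varepsilon^l .
\end{equation}
\end{thm}

\begin{proof}
A most likely value $a$ of $X_i$ has probability $\varepsilon+\frac{1-\varepsilon}{2}$. So we may generate the bits independently as follows: with probability $\varepsilon$ a bit is \emph{stuck} at $a$, and otherwise it is \emph{free} and is decided by a fair coin. Call a codeword stuck if all the bits in its support are stuck, and let $N$ be the number of non-zero stuck codewords. A word of weight $l$ is stuck with probability $\varepsilon^l$, so the right side of \eqref{eq:main} is $\E[N]$.

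Condition on the set $S$ of stuck positions, and read $G\bar X=\gamma$ as a linear system in the free bits. The number of solutions is the same for every $\gamma$ that makes it solvable, so the conditional distribution $P_S$ of $\bar Y$ is uniform on those $\gamma$. Hence $\TVD(P_S,U)$ is the fraction of $\gamma\in\F^k$ for which the system is unsolvable.

If the system is unsolvable, Gaussian elimination gives a sum of its equations,
\begin{equation}\label{eq:false}
(u^TG)\bar X=u^T\gamma,\qquad u\neq0,
\end{equation}
that contains no free bit and is false. Containing no free bit means that the word $u^TG$ is stuck, which leaves $N$ choices of $u$. For each of them the left side is a constant, so \eqref{eq:false} is false for exactly half of all $\gamma$. Therefore $\TVD(P_S,U)\leq N/2$.

Since $P_Y$ is the average of the $P_S$, the triangle inequality gives
\[
\delta_Y\leq2\,\E[\TVD(P_S,U)]\leq\E[N].\qedhere
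\]
\end{proof}

We remark that equality holds when $k=1$. The output is then a fixed constant if the only non-zero word is stuck, and a fair coin otherwise, so $\delta_Y=\varepsilon^d$. This is the piling-up lemma for IID bits, which appears here as a special case.

One false equation for each unreachable $\gamma$ is enough for the proof, so terms can be removed from the sum. As in \cite{AB}, call a non-zero codeword \textit{minimal} if its support contains the support of no other non-zero codeword.

\begin{cor}\label{cor:minimal}
Let $G$ be a binary $k\times n$ matrix of rank $k$, let $X_1,\ldots,X_n$ be independent bits, not necessarily identically distributed, and let $\bar Y=G\bar X$. Then
\[
\delta_Y\leq\sum_{\substack{c\in\mathcal C\\ c\ \mathrm{minimal}}}\ \prod_{i:\,c_i=1}\varepsilon_{X_i}.
\]
\end{cor}

\begin{proof}
Repeat the proof above with $X_i$ stuck at its own most likely value with probability $\varepsilon_{X_i}$. The product is then the probability that $c$ is stuck. Given an unsolvable system, choose a false equation \eqref{eq:false} whose stuck word $c=u^TG$ has least weight. Suppose that another non-zero codeword $c'$ had its support inside that of $c$. Then $c'$ and $c+c'$ would both be non-zero, stuck and lighter than $c$. Their equations add up to that of $c$, so one of them would be false, a contradiction. Thus $c$ is minimal, and $N$ may be replaced by the number of minimal stuck words.
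\end{proof}

For example, the minimal words of the even-weight code of length $n$ are those of weight two. For IID bits Corollary \ref{cor:minimal} gives $\delta_Y\leq\binom n2\varepsilon^2$, which is the first term of \eqref{eq:main} alone.

\section{A bound on the entropy}

In \cite{MST} an entropy bound is deduced from \eqref{eq:main} through an inequality of Sason. The count of stuck words gives an entropy bound directly.

\begin{defn}
With logarithms to base $2^k$, the \textit{entropy rate} and the \textit{min-entropy} of $\bar Y$ are
\[
H(\bar Y)=-\sum_\gamma P_Y(\gamma)\log_{2^k}P_Y(\gamma),
\qquad
H_{\min}(\bar Y)=-\log_{2^k}\max_\gamma P_Y(\gamma).
\]
\end{defn}

The following result is known. The tight min-entropy bound in terms of the weight distribution is due to Gruji\'c and Verbauwhede \cite{GV}, and a spectral treatment is given in \cite{SSG}. The link between ranks and weights that appears in our derivation is a form of Greene's identity \cite{Gre}.

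\begin{cor}\label{cor:entropy}
For $G$ of full rank and IID input bits, as in Theorem \ref{thm:main},
\[
H(\bar Y)\geq H_{\min}(\bar Y)=1-\log_{2^k}\Bigl(1+\sum_{l=d}^nA_l\,\varepsilon^l\Bigr).
\]
\end{cor}

\begin{proof}
Given $S$, let $r$ be the rank of the columns of $G$ in the free positions. The word $u^TG$ is stuck exactly when $u$ is orthogonal to all these columns, so $1+N=2^{k-r}$. The distribution $P_S$ is uniform on $2^r$ points, so each $P_S(\gamma)$ is either $0$ or $2^{-k}(1+N)$. The point $G(a,\ldots,a)^T$ is reachable for every $S$, and therefore always takes the second value. Averaging over $S$ gives $\max_\gamma P_Y(\gamma)=2^{-k}(1+\E[N])$, which is the stated equality. Finally, $H(\bar Y)$ is an average of the numbers $-\log_{2^k}P_Y(\gamma)$, the least of which is $H_{\min}(\bar Y)$.
\end{proof}

\section{Conclusions}

We have proved the weight-distribution bound of \cite{MST}, with the same hypotheses and the same constant, by Gaussian elimination and a union bound. The Fourier proof is also short. What the present one saves is the transform, its inversion, the piling-up lemma and all computation with signed sums. Each part of the bound is read off directly: $\varepsilon^l$ is the probability that a word of weight $l$ is stuck, $A_l$ counts those words, and the factor $\frac12$ in $\TVD(P_Y,U)\leq\frac12\sum_{l\geq d}A_l\varepsilon^l$ is the fraction of outputs that one stuck word excludes.

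The argument also sharpens the bound by restricting the sum to minimal words. Fourier analysis sharpens it in another direction, since Parseval's identity gives $\delta_Y^2\leq\sum_{l\geq d}A_l\varepsilon^{2l}$ under the hypotheses of Theorem \ref{thm:main} (see \cite{DDRT,SSG}). That estimate is not part of the theorem of \cite{MST}, and we do not recover it.

\end{document}
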